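# Lifting Below Quadratic Dimension Does Not Improve on Anchored Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchored regression solves random convex equations in $N$ unknowns by maximizing a linear functional over a convex subset of $\mathbb R^N$. We ask how much could be gained from another objective or from auxiliary variables. For convex functions of boundedly many Gaussian linear forms, we consider all relaxations that lift the unknown into $\mathbb R^D$ by a measurable map, replace each equation by a convex constraint, and minimize a convex objective. If $D\le N^2/\operatorname{polylog}N$, such a relaxation can be exact only when the ground truth is already asymptotically optimal for anchored regression over the unit ball. The anchor may be computed from the data. For an independent anchor we determine the exact oversampling threshold of anchored regression and show that none of these relaxations lowers it. For phase retrieval the bound on $D$ is sharp up to logarithms. When each observation is a maximum of $K$ magnitudes, no lifting of polynomial dimension improves the exponent of $K$ in the threshold.

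## 1 Introduction

We consider the recovery of a uniformly random unit vector $x_\star\in\mathbb R^N$ from

$$y_m=f_m(x_\star)=\phi(A_mx_\star),\qquad m=1,\dots,M.\tag{1.1}$$

The matrices $A_m\in\mathbb R^{K\times N}$ have i.i.d. standard Gaussian entries and are independent of $x_\star$. The link $\phi:\mathbb R^K\to\mathbb R$ is convex, its only minimizer is the origin, and $\mathbb E\phi^2(S)<\infty$. Throughout, $S$ is a standard Gaussian vector and $\mathbb B$ is the Euclidean unit ball. We fix $K$ and $\phi$ and let $N\to\infty$.

Given a unit *anchor* $a_0$ with correlation $\delta=\langle a_0,x_\star\rangle$, the anchored regression of Bahmani and Romberg [1] is the program

$$\text{maximize }\langle a_0,x\rangle\quad\text{subject to }f_m(x)\le y_m,\quad m=1,\dots,M.\tag{1.2}$$

A main argument for (1.2) in [1] is that it needs no auxiliary variables, whereas semidefinite relaxations square the dimension. One might expect that a better objective, or a lifting to $N^{1.9}$ variables, would make better use of the same anchor. Our main results show that it would not, even at the level of the leading constant in the number of equations.

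### 1.1 Motivating examples

**Example 1.1 (Links).** Taking $K=1$ and $\phi(s)=s^2$ gives real phase retrieval. The link $\phi(s)=\|s\|_2^2$ pools the intensities of $K$ measurements, and $\phi(s)=\|s\|_\infty$ records only the largest magnitude.

**Example 1.2 (Anchors).** We assume only that the anchor does not prefer a coordinate system: for each orthogonal $R$, the tuple $(Rx_\star,Ra_0,(A_mR^{\mathsf T})_m)$ has the same law as $(x_\star,a_0,(A_m)_m)$. This covers the gradient and Hessian recipes of [1, Section 3], and the output of any rotation-equivariant algorithm. We call the anchor *independent* if $\delta\in(0,1)$ is fixed and $(x_\star,a_0)$ is independent of the matrices.

### 1.2 Lifted relaxations

We give competing programs the exact norm and correlation of the ground truth. They therefore only need to search

$$\mathcal X=\{x:\|x\|=1,\ \langle a_0,x\rangle=\delta\}.$$

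**Definition 1.1.** A *relaxation of dimension $D$* consists of a Borel lifting $\Phi:\mathcal X\to\mathbb R^D$, a convex Borel objective $\Omega:\mathbb R^D\to\mathbb R\cup\{\infty\}$, a decoder $\Psi:\mathbb R^D\to\mathbb R^N$, and the program

$$\text{minimize }\Omega(z)\quad\text{subject to }z\in\mathcal K_m,\quad m=1,\dots,M.$$

The three maps may depend on $a_0$, $\delta$ and $y_1,\dots,y_M$. Each $\mathcal K_m$ is any convex set that contains $\{\Phi(x):x\in\mathcal X,\ f_m(x)=y_m\}$.

The relaxation is *exact* if $\Psi(z)=\pm x_\star$ for every feasible $z$ with $\Omega(z)\le\Omega(\Phi(x_\star))$. We assume that this event is measurable.

In particular, a relaxation is exact when $\Phi(x_\star)$ is its unique solution and $\Psi$ inverts $\Phi$ up to sign. The definition includes (1.2) with any convex regularizer, PhaseLift, and tensor liftings. It requires neither continuity nor tractability. Variables that occur in only one constraint can be projected out and do not count toward $D$.

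There are two restrictions: the three maps do not see the matrices directly, and the equations are relaxed one at a time. Without the first, the objective could encode the solution. Without the second, a constraint could.

### 1.3 Geometry of the obstruction

Suppose that (1.2) has a feasible point clearly better than $x_\star$. Shrinking it gives a point $\bar x$ that ties with $x_\star$ and lies well inside almost every constraint. Consider a sphere in $\mathcal X$ centered at $\bar x$. The solutions of one equation cut this sphere in parallel slices that surround the center.

A linear function has the same average on these slices, suitably weighted, as on the sphere. We show that this remains nearly true for all functions in any fixed space of dimension well below $N^2$, because the slices are randomly oriented. It follows that one weighted average of $\Phi$ over the sphere satisfies every lifted constraint. This point does not determine $x_\star$.

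### 1.4 Related work

For phase retrieval, (1.2) is the PhaseMax program [2, 3]. Its phase transition was predicted in [4] and established in [5, 6]. Extensions of anchored regression appear in [7, 8, 9]. These papers analyze particular programs. Celentano and Montanari [10] prove a barrier for convex penalties in linear regression, without lifting. We are not aware of earlier work that identifies the best threshold attainable from a given anchor over all liftings of a given dimension.

The principle that small relaxations are no stronger than low-degree ones comes from lower bounds for linear and semidefinite extended formulations [11, 12]. Those results count inequalities or the size of a matrix constraint. Here the convex sets are arbitrary and only the dimension is counted.

Lemma 3.1 builds on the method of Klartag and Regev [13], who use spherical harmonics and hypercontractivity to sample one function on a random equator. We need uniformity over a space of functions, and an error measured on the slices themselves. We also borrow radial isotropic position from Forster's sign-rank argument [14], a comparison of noise operators from Guruswami and Li [16], and an interpolation argument from Candès and Tao [18]. The threshold calculation follows the Gaussian comparison approach of [5, 6].

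## 2 Main result

Define the optimality gap of $x_\star$ in (1.2), with the unit ball as the regularizer, by

$$\operatorname{gap}=\max\{\langle a_0,x-x_\star\rangle:\ \|x\|\le1,\ f_m(x)\le y_m\text{ for all }m\}.$$

**Theorem 2.1.** *There is an absolute constant $C_1$ such that the following holds. Let $M=O(N)$, and let the anchor be as in Example 1.2. For every relaxation of dimension $D\le N^2/\log^{C_1}N$ and every $\varepsilon>0$,*

$$\mathbb P\big(\text{the relaxation is exact},\ \delta\ge\varepsilon,\ \operatorname{gap}\ge\varepsilon\big)\to0.$$

For a general anchor this is a statement about the optimal value. It also controls the solution after a small change of the anchor. If $\operatorname{gap}\le\varepsilon$, every maximizer $\widehat x$ of $\langle a_0+\sqrt\varepsilon x_\star,x\rangle$ over the same set has $\langle x_\star,\widehat x\rangle\ge1-\sqrt\varepsilon$, so that $\|\widehat x-x_\star\|^2\le2\sqrt\varepsilon$.

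### 2.1 The exact threshold for an independent anchor

The link is differentiable almost everywhere, with a nonzero gradient. Let $g$ be a standard normal variable independent of $S$, and put

$$\zeta=\frac{\langle\nabla\phi(S),S\rangle}{\|\nabla\phi(S)\|}>0,\qquad \kappa=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \alpha_\star=\max_{0\le s\le1/\kappa}\frac{1-\kappa^2s^2}{\mathbb E(g-s\zeta)_+^2}.\tag{2.1}$$

**Corollary 2.1.** *Suppose that the anchor is independent and $M/N\to\alpha$. With probability tending to one:*

*(a) If $\alpha>\alpha_\star$, then $x_\star$ is the unique solution of (1.2).*

*(b) If $\alpha<\alpha_\star$, then any given relaxation of dimension at most $N^2/\log^{C_1}N$ is not exact.*

**Example 2.1 (Phase retrieval).** Here $\zeta=|S|$. With $s=\cot\beta$, the ratio in (2.1) is

$$\frac{\pi(\sin^2\beta-\delta^2)}{(1-\delta^2)(\beta-\sin\beta\cos\beta)}.$$

Maximizing gives $(\pi/\alpha_\star)\cot(\pi/\alpha_\star)=1-\delta^2$. This is the PhaseMax curve of [4, 5, 6], which is thus a barrier for the whole class of relaxations.

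As $\delta\to0$ we have $\alpha_\star\sim\pi/(\sqrt3\,\delta)$. PhaseLift has dimension $N(N+1)/2$ and is exact from $O(N)$ equations regardless of $\delta$ [19]. Hence the bound on $D$ cannot be improved beyond the logarithm.

**Example 2.2 (Pooled intensities).** Let $\phi(s)=\|s\|_2^2$ and $K\ge2$, so that $\zeta=\|S\|$. Since $\mathbb E(g-b)_+^2\le\frac12e^{-b^2/2}$ for $b\ge0$, the denominator in (2.1) is at most $\frac12(1+s^2)^{-K/2}$. Choosing $\kappa^2s^2=1-1/K$ gives $\alpha_\star\ge\delta^{-K}/K$. Even for $\delta=0.99$, all these relaxations need an oversampling ratio exponential in $K$.

Some assumption on the link is necessary. For $\phi(s)=s$, the program (1.2) needs about $2N$ equations, whereas equality constraints need only $N$.

### 2.2 Beyond quadratic lifting

For some links, liftings of any polynomial dimension gain little.

**Theorem 2.2.** *Let $\phi(s)=\|s\|_\infty$, let the anchor be independent, and put $\gamma=(1-\delta^2)/\delta^2$. Fix an integer $r\ge1$, a number $\varepsilon>0$, and $K\ge K_0(r,\delta,\varepsilon)$. With probability tending to one:*

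*(a) If $M\ge K^{\gamma+\varepsilon}N$, then $x_\star$ is the unique solution of (1.2).*

*(b) If $M\le K^{\gamma-\varepsilon}N$, then any given relaxation of dimension at most $N^r$ is not exact.*

Both theorems follow from the construction in Section 3. Their proofs are in Section 4.

## 3 A recipe for creating spurious solutions

**Definition 3.1.** A compact set $\Sigma\subset\tau^{-1}\mathbb B\subset\mathbb R^K$ is *$(r,\tau)$-deep* if every polynomial $w$ of degree at most $r$ with $\mathbb Ew(S)=0$ obeys

$$\min_\Sigma w\le-\tau\,(\mathbb Ew^2(S))^{1/2}.$$

For example, the boundary of a convex body lying between $\tau\mathbb B$ and $\tau^{-1}\mathbb B$ is $(1,\tau)$-deep.

In this section $K,r,\tau$ are fixed and $n$ is sufficiently large. The symbol $\lesssim$ hides factors that depend on $K,r,\tau$. Exponents of $\log n$ depend only on $r$.

### 3.1 Sampling a space of functions on random slices

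Let $\mathbb S$ be the sphere of radius $\sqrt n$ in $\mathbb R^n$. For a function $u$ on $\mathbb S$, let $\mathbb Eu$ be its mean and $\|u\|$ its $L^2$ norm. Let $\Theta\in\mathbb R^{n\times K}$ be a uniformly random orthonormal frame. A uniform point of $\mathbb S$ can be written as

$$v=\Theta t+\sqrt{n-\|t\|^2}\,\omega,$$

where $\omega$ is uniform on the unit sphere of $\Theta^\perp$ and independent of $t$. The law $\mu$ of $t$ converges to the standard Gaussian, both in moments and locally uniformly in density.

Given an $(r,\tau)$-deep set $\Sigma$, there is a finitely supported probability measure $\nu$ on $\Sigma$ such that

$$\int w\,d\nu=\int w\,d\mu,\qquad \|w\|_{L^2(\mu)}\lesssim\int\|w\|\,d\nu\tag{3.1}$$

for all Hilbert-space-valued polynomials $w$ of degree at most $r$.

To construct it, let $h=(h_\beta)_{1\le|\beta|\le r}$ list the orthonormal Hermite polynomials. By separation, $\operatorname{conv}h(\Sigma)\supset\tau\mathbb B$. Since $\int h\,d\mu\to0$, there are finitely supported probability measures $\nu_\beta^\pm$ on $\Sigma$ with $\int h\,d\nu_\beta^\pm=\int h\,d\mu\pm\frac\tau2e_\beta$. Their average $\nu$ has the first property. The second follows because the coefficient of $h_\beta$ in $w$ equals $\tau^{-1}\int w\,d(\nu_\beta^+-\nu_\beta^-)$, and the constant coefficient is then controlled by $\int w\,d\nu$.

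Write $\widehat{\mathbb E}$ for the expectation over $v$ when $t$ is drawn from $\nu$ instead of $\mu$, with $\Theta$ held fixed.

**Lemma 3.1.** *Let $V$ be a linear space of bounded Borel functions on $\mathbb S$ with $\dim V\le n^{r+1}/\log^{C}n$, where $C=C(r)$ is sufficiently large. Put $\eta=n^{-2r-6}$. With probability at least $1-\eta$ over $\Theta$,*

$$|\widehat{\mathbb E}u-\mathbb Eu|\le\tfrac12\widehat{\mathbb E}|u|+\eta\sup|u|\qquad\text{for all }u\in V.\tag{3.2}$$

The proof uses two standard tools.

*Hypercontractivity.* On a sphere, a vector-valued homogeneous polynomial $F$ of degree $j$ obeys $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$. This follows from the Gaussian inequality [20, Chapter 5] by integrating out the radius. By duality, the degree-$l$ harmonic component of a function $f$ has $L^2$ norm at most $\rho^{-l}\|f\|_{1+\rho^2}$ for $0<\rho\le1$.

*The Fischer norm* [21, Chapter 5]. The norm $\|\sum c_\beta x^\beta\|_F^2=\sum\beta!\,c_\beta^2$ is rotation invariant. Setting variables to zero, or taking the harmonic part of a homogeneous polynomial, does not increase it. If $p$ is homogeneous of degree $k$, then $\sum_i\|\partial_ip\|_F^2=k\|p\|_F^2$. If $p$ is also harmonic on $\mathbb R^d$, its mean square on the unit sphere is

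$$\frac{\|p\|_F^2}{d(d+2)\cdots(d+2k-2)}.$$

For such $p$ with $k=O(\log n)$ and $d\in\{n,n-K\}$, the Fischer norm is therefore within a factor of two of the $L^2$ norm on the sphere of radius $\sqrt n$.

*Proof of Lemma 3.1.* Put $k_0=\lceil\log n\rceil$, $\rho=(\log n)^{-1/2}$ and $\eta'=\eta/n$.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, let $d_k$ be its dimension, and let $u_k$ be the component of $u$ in it. We identify $u_k$ with a homogeneous harmonic polynomial. Let $Q_l$ project onto degree-$l$ harmonics in $\omega$, separately for each $t$. This is an isotypic projection for the rotations of $\Theta^\perp$, so it preserves each $\mathcal H_k$. The functions $u_{l,j}=Q_lu_{l+j}$ are therefore mutually orthogonal, and $u_k=\sum_{l+j=k}u_{l,j}$.

For $x\in\Theta^\perp$, expand $u_{l+j}(\Theta t+x)=\sum_\beta t^\beta q_\beta(x)/\beta!$. Decomposing each $q_\beta$ into harmonic polynomials times powers of $\|x\|^2$ gives

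$$u_{l,j}(\Theta t+x)=\sum_{|\beta|+2i=j}\frac{t^\beta}{\beta!}\,\|x\|^{2i}\,Y_\beta(x),\tag{3.3}$$

where each $Y_\beta$ is homogeneous and harmonic of degree $l$. Thus on $\mathbb S$,

$$u_{l,j}=(1-\|t\|^2/n)^{l/2}\,w_{l,j}(t),$$

where $w_{l,j}$ is a polynomial of degree at most $j$ whose values are degree-$l$ harmonics in $\omega$.

For $l\le k_0$, the density of $(1-\|t\|^2/n)^l\mu$ is bounded below on $[-1/\tau,1/\tau]^K$. Expanding in Legendre polynomials on this cube and using the Cauchy–Schwarz inequality yields

$$\|w_{l,j}(t)\|\lesssim(j+1)^K\|u_{l,j}\|\qquad(t\in\Sigma,\ l\le k_0).\tag{3.4}$$

*Step 1: large $j$.* The rank of $Q_l$ on $\mathcal H_{l+j}$ is at most $(j+1)^Kd_l$. By Schur's lemma, its average over $\Theta$ is a multiple of the identity. Summing over an orthonormal basis of the image of $V$ in $L^2$ gives

$$\mathbb E_\Theta\sup_{u\in V,\ \|u\|\le1}\|u_{l,j}\|^2\le\dim V\,(j+1)^K\,\frac{d_l}{d_{l+j}}.$$

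We have $d_{k+1}/d_k\ge1+(n-3)/(k+1)$. Hence $d_{l+j}/d_l\ge\prod_{i=1}^j(1+\sqrt n/i)$ for $l\le k_0$. For a fixed $j_0$ and all $j\ge j_0$, this product is $\gtrsim n^{j_0/2}j^{4K+4}$.

Choose $j_0$ sufficiently large in terms of $r$. By Markov's inequality, with probability at least $1-\eta'$,

$$\sum_{l\le k_0}\sum_{j\ge j_0}(j+1)^K\|u_{l,j}\|\le\eta'\|u\|\qquad(u\in V).\tag{3.5}$$

*Step 2: $r<j<j_0$.* Let $l\le k_0$, $k=l+j$ and $p=u_k$. In (3.3), the harmonic part of $\Delta_x^iq_\beta$ is $c\,Y_\beta$, where

$$c=\prod_{a=1}^i2a(n-K+2l+2a-2)\ge n^i.$$

Since $p$ is harmonic, $\Delta_x^iq_\beta=(-\Delta_t)^i\partial_t^\beta p|_{t=0}$. As $\|x\|^2\le n$ on $\mathbb S$ and the moments of $\mu$ are bounded, (3.3) gives

$$\|u_{l,j}\|\lesssim\max_{|\beta|=j}\|\partial_t^\beta p\|_F.$$

By polarization, each $\partial_t^\beta$ is a fixed linear combination of boundedly many directional derivatives $\partial_\theta^j$. Here $\theta=\Theta e$ for a fixed unit vector $e$, so $\theta$ is uniform on the unit sphere.

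The coefficients of $\partial_\theta^jp$ are homogeneous harmonic polynomials of degree $j$ in $\theta$. The properties of the Fischer norm give

$$\mathbb E_\theta\|\partial_\theta^jp\|_F^2\le\frac{j!}{n^j}\sum_{i_1,\dots,i_j}\|\partial_{i_1}\cdots\partial_{i_j}p\|_F^2\le j!\,(k/n)^j\|p\|_F^2.$$

Stack the vectors $\partial_\theta^jp$ over an orthonormal basis of $\{u_k:u\in V\}$. Apply hypercontractivity in $\theta$, with $q$ a large multiple of $\log n$, and then Markov's inequality. After a union bound, with probability at least $1-\eta'$,

$$\|u_{l,j}\|\lesssim(\log n)^{j_0}\sqrt{\frac{\dim V}{n^{r+1}}}\;\|u_{l+j}\|\qquad(u\in V,\ l\le k_0,\ r<j<j_0).\tag{3.6}$$

*Step 3: bounding the error by itself.* Normalize $\sup|u|\le1$, and define

$$\mathcal N=\sum_{k\le k_0}\rho^k\|u_k\|,\qquad \mathcal E=\sum_{l\le k_0}\rho^l\sum_{j>r}(j+1)^K\|u_{l,j}\|.$$

The terms of $\mathcal E$ with $j<j_0$ and $l+j>k_0$ contribute $O(\rho^{k_0-j_0})=o(\eta')$. For sufficiently large $C$, (3.5) and (3.6) therefore imply

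$$\mathcal E\le\mathcal N/\log^2n+2\eta'.\tag{3.7}$$

For $t$ in the support of $\nu$, let $f_t(\omega)$ be the restriction of $u$ to the slice at $t$. The uniform measure on this slice, averaged over $\Theta$, is uniform on $\mathbb S$. Hence, almost surely, a subsequence of the partial sums of $\sum u_k$ converges to $f_t$ in $L^2$ of the slice. This holds for a basis of $V$, and so for all $u\in V$. Consequently

$$Q_lf_t=(1-\|t\|^2/n)^{l/2}\sum_{j\ge0}w_{l,j}(t)\qquad(l\le k_0),\tag{3.8}$$

and the series converges absolutely by (3.4) and (3.5).

Put $w_l=\sum_{j\le r}w_{l,j}$. By (3.1), $\int w_0\,d\nu=\int w_0\,d\mu=\mathbb Eu$. The case $l=0$ of (3.8) then gives

$$|\widehat{\mathbb E}u-\mathbb Eu|\lesssim\mathcal E.\tag{3.9}$$

Next we apply hypercontractivity on the slice. Since $|f_t|\le1$ and $(\eta')^{-\rho^2}$ is a constant,

$$\rho^l\|Q_lf_t\|\le\|f_t\|_1^{1/(1+\rho^2)}\le\|f_t\|_1^{1-\rho^2}\lesssim\|f_t\|_1+\eta'.$$

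Together with (3.4) and (3.8), this shows that

$$\sum_{l\le k_0}\rho^l\|w_l(t)\|\lesssim(\|f_t\|_1+\eta')\log n+\mathcal E.$$

For $j\le r$, orthogonality and (3.1) give $\|u_{l,j}\|\le\|w_l\|_{L^2(\mu)}\lesssim\int\|w_l\|\,d\nu$. Therefore

$$\mathcal N\le\sum_{l\le k_0}\rho^l\sum_{j\le r}\|u_{l,j}\|+\mathcal E\lesssim(\widehat{\mathbb E}|u|+\eta')\log n+\mathcal E.$$

Substituting into (3.7) and absorbing the multiple of $\mathcal E$ gives $\mathcal E\lesssim\widehat{\mathbb E}|u|/\log n+\eta'$. With (3.9), this proves (3.2). ∎

### 3.2 A common point of the lifted slices

**Lemma 3.2.** *Let $B\subset\mathbb S$ be a Borel set of measure at least $1/n$. Let $\Phi:B\to\mathbb R^D$ be Borel, with $D+1\le n^{r+1}/\log^Cn$. There is a point $z\in\operatorname{conv}\Phi(B)$, depending only on $B$ and $\Phi$, such that for each $(r,\tau)$-deep set $\Sigma$,*

$$\mathbb P_\Theta\big(z\in\operatorname{conv}\{\Phi(v):v\in B,\ \Theta^{\mathsf T}v\in\Sigma\}\big)\ge1-n^{-2}.$$

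We use radial isotropic position [14, 15] in the following form. Suppose that a random vector $X\in\mathbb R^d\setminus\{0\}$ obeys $\mathbb P(X\in F)<\dim F/d$ for every proper nonzero subspace $F$. Then for some invertible $W$, the vector $WX/\|WX\|$ has second moment matrix $I/d$.

*Proof.* Put $\widetilde\Phi=(1,\Phi)$. Among the nonzero subspaces $F\subset\mathbb R^{D+1}$, maximize

$$b=\frac{\mathbb P(v\in B,\ \widetilde\Phi(v)\in F)}{\dim F}.$$

The maximum is attained by upper semicontinuity, and $b\ge1/(n(D+1))\ge n^{-r-2}$. Take a maximizer of least dimension $d$, and let $B'=\{v\in B:\widetilde\Phi(v)\in F\}$.

By minimality, the cited theorem applies to $\widetilde\Phi$ on $B'$. We obtain an isomorphism $W:F\to\mathbb R^d$ such that

$$\psi=\mathbb 1_{B'}\frac{W\widetilde\Phi}{\|W\widetilde\Phi\|}\qquad\text{obeys}\qquad\mathbb E\psi\psi^{\mathsf T}=bI.$$

Let $z$ be the mean of $\Phi$ under the probability density proportional to $\mathbb 1_{B'}/\|W\widetilde\Phi\|$. This mean exists, it lies in $\operatorname{conv}\Phi(B')$, and $\mathbb E\psi$ is a positive multiple of $W(1,z)$.

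Let $V$ be the span of the coordinates $\psi_i$. With probability at least $1-(d+1)\eta\ge1-n^{-2}$, the inequality (3.2) holds on $V$ and on each space $\psi_iV$.

Suppose that on this event $z$ is outside the stated convex hull. Then $\mathbb E\psi$ is outside the convex cone generated by $\{\psi(v):\Theta^{\mathsf T}v\in\Sigma\}$. By separation, there is a unit vector $e$ such that $u=\langle e,\psi\rangle$ is nonnegative on the slices and $\mathbb Eu\le0$.

Now (3.2) gives $\widehat{\mathbb E}|u|=\widehat{\mathbb E}u\le\frac12\widehat{\mathbb E}|u|+\eta$, so $\widehat{\mathbb E}|u|\le2\eta$. Applying (3.2) to $\psi_iu$ gives

$$b|e_i|=|\mathbb E\psi_iu|\le\tfrac32\widehat{\mathbb E}|u|+\eta\le4\eta\qquad\text{for all }i.$$

Thus $b\le4\eta\sqrt d<n^{-r-2}$, a contradiction. ∎

### 3.3 Controlling the objective

The next lemma lets us take $B$ to be a set on which the objective is small. The argument follows [16].

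**Lemma 3.3.** *Fix $\beta,\tau>0$, and let $0\le\varrho\le1-\tau$. Let $B$ have measure at least $\beta$ in the unit sphere of $\mathbb R^{n+1}$. Let $B'$ be the set of unit vectors $e$ for which $B$ has relative measure less than $1/n$ in the latitude $\{x:\langle x,e\rangle=\varrho\}$. For $n\ge n_0(\beta,\tau)$, the measure of $B'$ is less than $\beta$.*

*Proof.* Let $T_\varrho$ be the operator that averages over latitudes. By Laplace's formula its eigenvalues are $\mathbb E(\varrho+\mathrm i\sqrt{1-\varrho^2}X)^k$, where $X$ is a coordinate of a random unit vector in $\mathbb R^n$. They converge to $\varrho^k$, uniformly in $k$ and in $|\varrho|\le1-\tau/2$.

Let $G,G'$ be $\varrho$-correlated standard Gaussian vectors. The cosine $\varrho'$ of their angle obeys $\varrho'-\varrho\to0$ in probability, uniformly in $\varrho$. Hence

$$\mathbb P\Big(\tfrac{G}{\|G\|}\in B',\ \tfrac{G'}{\|G'\|}\in B\Big)=\mathbb E\langle\mathbb 1_{B'},T_{\varrho'}\mathbb 1_B\rangle=\langle\mathbb 1_{B'},T_\varrho\mathbb 1_B\rangle+o(1)=o(1).$$

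Borell's reverse hypercontractivity [17] states that $\mathbb Ef(G)f'(G')\ge\|f\|_{1-\varrho}\|f'\|_{1-\varrho}$ for nonnegative $f,f'$. If $B'$ had measure at least $\beta$, the probability above would be at least $\beta^{2/\tau}$. ∎

### 3.4 The obstruction

Let $P_E$ denote the orthogonal projection onto $E$.

**Definition 3.2.** A realization of (1.1) and its anchor is *$(r,\tau)$-obstructed* if there are a subspace $E\perp a_0$ of dimension $n+1\ge N/2$ and a point $\bar x\in x_\star+E$ with the following properties.

1. We have $\|\bar x\|\le1-\tau$, and $P_E\bar x$ and $P_Ex_\star$ are linearly independent.
2. Put $E'=E\cap\bar x^\perp$ and $\sigma=\sqrt{1-\|\bar x\|^2}$. For $v\in E'$ with $\|v\|^2=n$, put $x(v)=\bar x+\sigma v/\sqrt n$. For each $m$, either every $x(v)$ solves the $m$th equation, or $x(v)$ solves it whenever $\Theta_m^{\mathsf T}v\in\Sigma_m$. Here $\Theta_m$ is an orthonormal frame of at most $K$ vectors in $E'$, and $\Sigma_m$ is $(r,\tau)$-deep.

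**Proposition 3.1.** *There is a constant $C_r$ such that, if $M=O(N)$ and $D\le N^{r+1}/\log^{C_r}N$, then*

$$\mathbb P\big(\text{the realization is }(r,\tau)\text{-obstructed and the relaxation is exact}\big)\to0.$$

*Proof.* The law of the realization is rotation invariant, and so is the property of being obstructed. By Fubini's theorem, it suffices to fix an obstructed realization and bound, uniformly, the probability of exactness after a uniformly random rotation.

Write this rotation as a product $R_0R_1R_2$ of independent uniform elements of $O(N)$, $O(E)$ and $O(E')$. Condition on $R_0$ and absorb it into the realization. The remaining rotations fix $a_0$, $\delta$ and the $y_m$. The maps $\Phi,\Omega,\Psi$ are therefore fixed.

The new ground truth $x'=R_1R_2x_\star$ is uniform on the sphere $\mathcal X_E=\mathcal X\cap(x_\star+E)$. Fix $\beta>0$, let $q$ be a $\beta$-quantile of $\Omega(\Phi(x'))$, and put

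$$B=\{x\in\mathcal X_E:\Omega(\Phi(x))\le q\}.$$

Then $B$ has measure at least $\beta$, and $\Omega(\Phi(x'))\ge q$ with probability at least $1-\beta$.

The points $R_1x(v)$ form a latitude of $\mathcal X_E$ with a uniformly random pole and parameter

$$\varrho=\|P_E\bar x\|/\|P_Ex_\star\|\le\|\bar x\|\le1-\tau.$$

By Lemma 3.3, with probability at least $1-\beta$ the set $B$ has relative measure at least $1/n$ in this latitude. Condition on such an $R_1$, and apply Lemma 3.2 to $v\mapsto\Phi(R_1x(v))$ on $\{v:R_1x(v)\in B\}$. We obtain a point $z$ that does not depend on $R_2$. By convexity, $\Omega(z)\le q$.

If an equation holds on the whole latitude, then $z\in\mathcal K_m$. Otherwise the frame $R_2\Theta_m$ is uniform, so $z\in\mathcal K_m$ with probability at least $1-n^{-2}$. Thus $z$ is feasible with probability at least $1-M/n^2$.

Finally, the first property in Definition 3.2 gives $P_{E'}x_\star\ne0$. Given $R_1$, the law of $x'$ therefore has no atoms, and $\Psi(z)\ne\pm x'$ almost surely. The probability of exactness is at most $2\beta+M/n^2$, and $\beta$ was arbitrary. ∎

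## 4 Proofs of the main results

Let $A$ be the matrix obtained by stacking the $A_m$, and let $A_I$ be its submatrix with rows in $I$. Suppose that $KM\le\Lambda N$ with $\Lambda\ge2$. For each $\eta\in(0,1)$, with probability tending to one, $\|A\|=O(\sqrt N)$ and the restricted isometry property [18] holds:

$$\|A_IA_I^{\mathsf T}/N-\mathrm{Id}\|\le\eta\qquad\text{whenever }|I|\le c(\eta)N/\log\Lambda.\tag{4.1}$$

We use the following consequence, essentially from [18].

**Lemma 4.1.** *Suppose that the bound in (4.1) holds with $\eta=1/3$ for all sets of at most $3k$ rows. If $|I|\le k$ and $b\in\mathbb R^I$, there is a vector $v$ with*

$$A_Iv=b,\qquad\|v\|\le3\|b\|/\sqrt N,\qquad\|A_{I^c}v\|_\infty\le\|b\|/\sqrt k.$$

*Proof.* Start with $I_0=\emptyset$ and $b_0=b$. Let $v_j$ be the least-norm solution of $A_{I\cup I_j}v_j=b_j$, so that $\|v_j\|\le\sqrt{3/(2N)}\,\|b_j\|$.

Let $I_{j+1}$ index the $k$ entries of $Av_j$ outside $I\cup I_j$ that are largest in magnitude, or all of them if there are fewer. Then $\|A_{I_{j+1}}v_j\|\le\|b_j\|/2$, and the remaining entries are at most $\|b_j\|/(2\sqrt k)$ in magnitude.

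Let $b_{j+1}$ equal zero on $I$ and $-A_{I_{j+1}}v_j$ on $I_{j+1}$. Summing the geometric series shows that $v=\sum_jv_j$ has the stated properties. ∎

In both theorems we will find $x_1\in x_\star+E$ with $\|x_1\|<1$, and take $\bar x=(x_1+x_\star)/2$. Since $x_1$ and $x_\star$ have the same projection on $E^\perp$,

$$\|P_E\bar x\|\ge\tfrac12(\|P_Ex_\star\|-\|P_Ex_1\|)\ge\tfrac12(1-\|x_1\|).\tag{4.2}$$

An arbitrarily small displacement of $\bar x$ along $E$ then secures the linear independence in Definition 3.2. It changes the estimates below by arbitrarily little, so we leave it implicit.

### 4.1 Proof of Theorem 2.1

Suppose that $\delta\ge\varepsilon$, and that some feasible $x$ has $\|x\|\le1$ and $\langle a_0,x\rangle\ge\delta+\varepsilon$. We show that, outside an event of vanishing probability, the realization is $(1,\tau)$-obstructed for a constant $\tau>0$.

*Exceptional equations.* Let $\eta$ be a small absolute multiple of $\varepsilon^2$. There is a constant $\theta\in(0,1/4)$ such that, with probability tending to one, every set $I$ of at most $3\theta N$ rows obeys the bound in (4.1) and $\|A_Ix_\star\|\le\eta\sqrt N$. The last bound holds because $Ax_\star$ is a standard Gaussian vector.

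The sublevel sets $L_m=\{s:\phi(s)\le y_m\}$ are i.i.d. convex bodies with the origin in their interiors. As $\phi$ grows at least linearly and $\mathbb E\phi^2(S)<\infty$, their diameters have a finite second moment.

Let $J(\tau)$ be the set of indices $m$ that violate at least one of

$$\tau\mathbb B\subset L_m\subset\tau^{-1}\mathbb B,\qquad\|A_ma_0\|\le\tau^{-1}.$$

At most $\tau^2\|A\|^2$ indices violate the last condition. By the law of large numbers and uniform integrability, with probability tending to one,

$$\sum_{m\in J(\tau)}(1+\operatorname{diam}^2L_m)\le\chi(\tau)N,\tag{4.3}$$

where $\chi(\tau)\to0$ as $\tau\to0$. Fix $\tau_1$ with $K\chi(\tau_1)\le\theta$. Let $J=J(\tau_2)$, where the constant $\tau_2\le\tau_1$ is chosen next.

*The center.* Let $p$ be either $0$ or $(1-\varepsilon/2)x$. By convexity, $A_mp\in L_m$ for all $m$, and

$$A_mp+\tfrac12\varepsilon\tau_i\mathbb B\subset L_m\qquad(m\notin J(\tau_i),\ i=1,2).$$

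Use Lemma 4.1, with $k=\lfloor\theta N\rfloor$, to find $v$ such that $A_mv=A_m(x_\star-p)$ on $J$ and $A_mv=0$ on $J(\tau_1)\setminus J$. By (4.3), the prescribed values have total squared norm at most $\chi(\tau_2)N$. For sufficiently small $\tau_2$ we therefore have $\|v\|\le\varepsilon/4$, and $\|A_mv\|\le\varepsilon\tau_1/4$ for $m\notin J(\tau_1)$.

For both choices of $p$, the point $x_1=p+v$ satisfies the convex conditions

$$\|x_1\|\le1-\tfrac\varepsilon4,\qquad A_mx_1=A_mx_\star\ \ (m\in J),\qquad A_mx_1+\tfrac14\varepsilon\tau_2\mathbb B\subset L_m\ \ (m\notin J).$$

Its inner product with $a_0$ is below $\delta$ for the first choice and above $\delta$ for the second. Taking a convex combination, we may assume that $\langle a_0,x_1\rangle=\delta$.

Let $F$ be the span of the rows of the $A_m$ with $m\in J$. Put $E=(F+\mathbb Ra_0)^\perp$ and $\bar x=(x_1+x_\star)/2$. Then $\bar x\in x_\star+E$ and $\|\bar x\|\le1-\varepsilon/8$. The equations in $J$ hold throughout $x_\star+E$. For the others,

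$$A_m\bar x+\tfrac18\varepsilon\tau_2\mathbb B\subset L_m\subset\tau_2^{-1}\mathbb B.\tag{4.4}$$

*The frames.* Fix $m\notin J$. The choice of $\theta$ gives $\|A_mP_F\|\le2\eta\sqrt N$ and $\|P_Fx_\star\|\le2\eta$. The distance from $a_0$ to $F$ is therefore at least $\delta-2\eta\ge\varepsilon/2$. By (4.2), the distance from $\bar x$ to $F+\mathbb Ra_0$ is at least $\varepsilon/8$.

Both $\|A_ma_0\|$ and $\|A_m\bar x\|$ are at most $1/\tau_2$. Two Gram–Schmidt steps in $E'^\perp=F+\mathbb Ra_0+\mathbb R\bar x$ now give

$$\|A_mP_{E'^\perp}\|\le C\eta\varepsilon^{-2}\sqrt N+O(1)\le\sqrt N/4,$$

with $C$ absolute. Hence the singular values of $A_m|_{E'}$ lie in $[\sqrt N/2,2\sqrt N]$.

Write the polar decomposition $A_m|_{E'}=\sqrt n\,\Gamma_m\Theta_m^{\mathsf T}$. Then $x(v)$ solves the $m$th equation whenever $\Theta_m^{\mathsf T}v$ belongs to

$$\Sigma_m=(\sigma\Gamma_m)^{-1}(\partial L_m-A_m\bar x).$$

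By (4.4), this set is $(1,\tau)$-deep for a constant $\tau>0$. Proposition 3.1 with $r=1$ completes the proof. ∎

### 4.2 Proof of Corollary 2.1

We use Gordon's inequality in the form of [22, Theorem 3]. Let the matrix $G$ and the vectors $\mathbf g,\mathbf g'$ have independent standard Gaussian entries. For $u$ and $v$ ranging over compact sets, and for continuous $\psi$,

$$\mathbb P\big(\min_u\max_v\,[v^{\mathsf T}Gu+\psi(u,v)]<c\big)\le2\,\mathbb P\big(\min_u\max_v\,[\|u\|\langle\mathbf g,v\rangle+\|v\|\langle\mathbf g',u\rangle+\psi(u,v)]\le c\big).$$

Condition on $x_\star$ and $a_0$. Write $a_0=\delta x_\star+\sqrt{1-\delta^2}\,e$ and $S_m=A_mx_\star$.

*(a)* We have

$$\frac{\nabla f_m(x_\star)}{\|\nabla\phi(S_m)\|}=\zeta_mx_\star+G_m.$$

Here the $\zeta_m$ are i.i.d. copies of $\zeta$, and the $G_m$ are standard Gaussian in $x_\star^\perp$, independent of them.

For a unit vector $h=-sx_\star+h_\perp$, put $b=\|h_\perp\|$ and $\varrho=\langle e,h\rangle$. The condition $\langle a_0,h\rangle\ge0$ reads $\varrho\ge\kappa s$. By convexity of the $f_m$, it suffices to show that

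$$\min_{h:\ \varrho\ge\kappa s}\ \max_{v\ge0,\ \|v\|=1}\ \sum_mv_m(\langle G_m,h_\perp\rangle-s\zeta_m)>0.$$

Apply Gordon's inequality conditionally on the $\zeta_m$, separately for $s\ge0$ and $s\le0$. By the uniform law of large numbers in $(b,s)$, the comparison value divided by $\sqrt N$ is, up to an error vanishing in probability, at least

$$\min_{h:\ \varrho\ge\kappa s}\Big[\sqrt{\alpha\,\mathbb E(bg-s\zeta)_+^2}-\sqrt{b^2-\varrho^2}\Big].$$

For $s>0$ we have $b\ge\varrho\ge\kappa s$, and the bracket is positive by (2.1) and homogeneity. For $s\le0$ it is positive because $\zeta>0$ and $\alpha>\alpha_\star\ge2$. The triples $(s,b,\varrho)$ range over a fixed compact set, so the minimum is positive.

*(b)* By (2.1) and continuity, there are $s>0$ and $\varrho\in(\kappa s,1)$ with

$$\alpha\,\mathbb E(g-s\zeta)_+^2<1-\varrho^2.$$

For small $t>0$, put $b=t\sqrt{1-\varrho^2}$ and consider the points

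$$x=(1-ts)x_\star+t\varrho e+v,\qquad v\perp\{x_\star,e\},\quad\|v\|\le b.$$

They obey $\|x\|^2\le(1-ts)^2+t^2<1$ and $\langle a_0,x\rangle-\delta=t\sqrt{1-\delta^2}(\varrho-\kappa s)>0$. By Theorem 2.1, it suffices to show that one of them is feasible.

Let $G$ be the restriction of $A$ to $\{x_\star,e\}^\perp$. Feasibility means that $Gv$ belongs to the compact convex set

$$\mathcal C=\prod_m\big(L_m-(1-ts)S_m-t\varrho A_me\big),$$

which is independent of $G$. If no $v$ is feasible, some unit vector $u$ obeys $\max_{\|v\|=b}\langle u,Gv\rangle<\min_{c\in\mathcal C}\langle u,c\rangle$. By Gordon's inequality, this has probability at most

$$2\,\mathbb P\big(b\|\mathbf g\|\le\operatorname{dist}(b\mathbf g',\mathcal C)\big),\qquad\mathbf g\in\mathbb R^{N-2},\ \mathbf g'\in\mathbb R^{KM}.\tag{4.5}$$

Let $S'$ be an independent copy of $S_1$. By the law of large numbers,

$$\frac{\operatorname{dist}^2(b\mathbf g',\mathcal C)}{t^2N}\to\frac{\alpha}{t^2}\,\mathbb E\operatorname{dist}^2\big(S_1+t(S'-sS_1),L_1\big).$$

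Almost surely, the tangent cone of $L_1$ at $S_1$ is the half-space with outer normal $\nabla\phi(S_1)$. By dominated convergence, the right-hand side tends to $\alpha\mathbb E(g-s\zeta)_+^2$ as $t\to0$. Since $b^2\|\mathbf g\|^2/(t^2N)\to1-\varrho^2$, the bound (4.5) tends to zero for a sufficiently small fixed $t$. ∎

### 4.3 Proof of Theorem 2.2

Put $\lambda=\sqrt{2\log K}$ and assume $\varepsilon<1$. We first show that the boundary of a box with many sides is deep of order $r$.

**Lemma 4.2.** *There is $R=R(r)$ with the following property. For each $C$ and all $K\ge K_0(r,C)$ there is $\tau>0$ such that, if $K/2\le K'\le K$, the boundary of every axis-parallel box $Q$ with*

$$[-R,R]^{K'}\subset Q\subset[-C\lambda,C\lambda]^{K'}$$

*is $(r,\tau)$-deep.*

*Proof.* Let $h_1,\dots,h_r$ be the orthonormal Hermite polynomials in one variable. Perturbing the weights of the $(r+1)$-point Gauss–Hermite rule gives constants $R$ and $\eta\in(0,1)$ such that every vector in $[-2\eta,2\eta]^r$ is the mean of $(h_1,\dots,h_r)$ under a probability measure on $[-R,R]$.

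It follows that every vector in $\{\pm\eta\}^r$ is such a mean under a measure on a given side of $Q$ that puts mass at least $c\lambda^{-r}$ on an endpoint. Here $c=c(r,C)>0$.

Let $w=\sum_{1\le|\beta|\le r}w_\beta h_\beta$, with $\max|w_\beta|=1$. For signs $\epsilon_{k,j}$, take a product of these measures whose $k$th factor gives $h_j$ the mean $\eta\epsilon_{k,j}$. The mean of $w$ under this product is

$$\sum_\beta w_\beta\prod_{k:\ \beta_k>0}\eta\,\epsilon_{k,\beta_k}.$$

The products of signs are distinct nonconstant characters. Average over the sign patterns that make one fixed term with $|w_\beta|=1$ negative. All other terms vanish, so some product measure gives $w$ a mean of at most $-\eta^r$.

Under this measure the interior of $Q$ has mass at most $\exp(-cK\lambda^{-r}/2)$, while $\sup_Q|w|\le K^{O(r)}$. Hence $\min_{\partial Q}w\le-\eta^r/2$ for large $K$. Since $\mathbb Ew^2(S)\le(K+1)^r$, the lemma follows. ∎

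*(a)* Here $\zeta=\|S\|_\infty$, which is at most $\lambda$ with probability at least $1/2$ for large $K$. For $s\le1/\kappa=\sqrt\gamma$,

$$\mathbb E(g-s\zeta)_+^2\ge\tfrac12\mathbb P(g\ge\sqrt\gamma\lambda+1)=K^{-\gamma-o(1)}.$$

Thus $\alpha_\star\le K^{\gamma+o(1)}$, and Corollary 2.1(a) applies. Adding equations preserves uniqueness.

*(b)* Choose $\varepsilon'>0$ small in terms of $\varepsilon$ and $\delta$. Mark each row $a$ of $A$ for which $\delta|\langle a,a_0\rangle|>(1-2\varepsilon')\lambda$. Then mark all rows of $A_m$ if more than $K/2$ of them are already marked, or if

$$y_m\notin[(1-\varepsilon')\lambda,\ \sqrt{\gamma+4}\,\lambda].$$

For large $K$, the second rule applies with probability at most $K^{-\gamma-2}$. Since $\delta^{-2}=\gamma+1$, each row is marked with probability at most

$$2K^{-(1-2\varepsilon')^2(\gamma+1)}+K^{-\gamma-2}\le K^{-\gamma-1+\varepsilon/2}.$$

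Let $I$ be the set of marked rows, and put $b=A_I(x_\star-\delta a_0)$. There are at most $K^{\gamma+1-\varepsilon}N$ rows in total. The second moment of a standard Gaussian on an event of probability $p$ is $O(p\log(e/p))$. Hence, for large $K$ and with probability tending to one,

$$|I|+\|b\|^2\le K^{-\varepsilon/3}N.$$

Apply Lemma 4.1 to the restriction of $A$ to $a_0^\perp$, with $k$ of order $N/\log K$. For large $K$ we obtain $v\perp a_0$ with

$$A_Iv=b,\qquad\|v\|\le(1-\delta)/2,\qquad\|A_{I^c}v\|_\infty\le1.$$

Put $x_1=\delta a_0+v$, $E=\ker A_I\cap a_0^\perp$ and $\bar x=(x_1+x_\star)/2$. Then $\bar x\in x_\star+E$ and $\|\bar x\|\le(3+\delta)/4$. Equations whose rows are all marked hold throughout $x_\star+E$.

For any other equation, let $A_m'$ consist of its $K_m\ge K/2$ unmarked rows. For large $K$,

$$\|A_m'\bar x\|_\infty\le\tfrac12\big(y_m+(1-2\varepsilon')\lambda+1\big)\le y_m-R-1.$$

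Since $\sigma\le1$ is bounded below in terms of $\delta$, Lemma 4.2 applies to the box

$$Q_m=\sigma^{-1}\big([-y_m,y_m]^{K_m}-A_m'\bar x\big).$$

The marked linear forms are constant on $x_\star+E$, with magnitudes at most $y_m$. Write the polar decomposition $A_m'|_{E'}=\sqrt n\,\Gamma_m\Theta_m^{\mathsf T}$. Then $x(v)$ solves the $m$th equation whenever $\Gamma_m\Theta_m^{\mathsf T}v\in\partial Q_m$.

It remains to show that $\Gamma_m\to\mathrm{Id}$ uniformly in $m$. Condition on $x_\star$, $a_0$, $Ax_\star$, $Aa_0$ and $A_I$. These determine $E$ and the vector $x_0=P_{E^\perp}x_\star=P_{E^\perp}\bar x$.

Each unmarked row has a bounded component in the plane of $x_\star$ and $a_0$. The components orthogonal to this plane are independent standard Gaussian vectors. Gaussian concentration gives, simultaneously for all $m$,

$$A_m'P_EA_m'^{\mathsf T}=n(\mathrm{Id}+o(1)),\qquad\|A_m'x_0\|=O(\log N).$$

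Since $P_E\bar x=\bar x-x_0$, we also have $\|A_m'P_E\bar x\|=O(\log N)$. By (4.2), $\|P_E\bar x\|\ge(1-\delta)/4$. Removing this direction from $E$ therefore changes the Gram matrix by $O(\log^2N)$, so $\Gamma_m=\mathrm{Id}+o(1)$.

Consequently the sets $\Gamma_m^{-1}\partial Q_m$ are $(r,\tau/2)$-deep for large $N$. After decreasing $\tau$ if necessary, the realization is obstructed with probability tending to one. Proposition 3.1 completes the proof. ∎
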